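\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\def\var{\mathrm{var}}
\def\R{\mathbb R}
\def\indep{\perp\!\!\!\perp}

\begin{document}

\begin{center}
{\large\bf Matching on Reduced Covariates under Minimal Overlap\\ and in Growing Dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Luo and Zhu (2017) bounded the bias and the variance of the nearest neighbor matching estimator in terms of the dimension $d$ of the covariates matched on. They conjectured that the variance is $O(1/n)$ in every dimension when the outcome regressions are smooth. We prove this without smoothness, compact support or strict overlap. With $m$ matches, the worst-case variance is $\min(\kappa_d\Lambda/n,1/m)$ up to absolute constants, where $\Lambda$ is the mean inverse propensity score and $\kappa_d$ is the strict kissing number. For a fixed distribution with nondegenerate outcomes, the variance is $O(1/n)$ exactly when $\Lambda$ is finite. For normal covariates and fixed $m$, this order persists up to dimension $(4+o(1))\log n/\log\log n$ and no further. We also find the sharp order of the bias under moment conditions on the inverse propensity score, for a class of densities that is closed under linear dimension reduction. In this class, matching on at most three reduced covariates has mean squared error $O(1/n)$ if and only if $\Lambda$ is finite, whereas with four covariates no finite moment suffices.

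\vspace{3mm}
\noindent{\bf Key words and phrases:} Causal inference; Dimension reduction; Hubness; Kissing number; Limited overlap; Matching
\end{abstract}

\section{Introduction}

Matching estimates a causal effect by replacing each missing potential outcome with the average outcome of the $m$ most similar subjects in the other treatment group (Abadie and Imbens, 2006). Its accuracy depends on the dimension $d$ of the variables by which similarity is measured. For this reason, Luo and Zhu (2017) proposed to match on the reduced covariates given by sufficient dimension reduction (SDR). Their main theorem states that the bias is $O(n^{-2/d})$ and the variance is $O(n^{-\min(1,6/d)})$. They conjectured that, for smooth outcome regressions, the variance is $O(1/n)$ whatever the dimension. The theorem assumes a compact support and strict overlap, meaning that the relevant treatment probabilities are bounded away from zero.

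Most later work keeps strict overlap and adds a positive lower bound on the density. Under such conditions, Lin, Ding and Han (2023) found the limiting distribution for diverging $m$, and Chen and Han (2024) found it for fixed $m$, in both cases after removing the random conditional bias. Viel, Truquet and Yamane (2025) proved the bias order $(m/n)^{2/d}$ for $d\ge2$ and Lipschitz densities, with the boundary of the support taken into account. Holzmann and Meister (2024) lowered the bias by replacing the local average with a local polynomial.

Less is known without strict overlap. Sharpnack (2019) proved $L^2$ consistency under moment conditions on the density ratio. The closest work to ours is Viel (2026), who allowed unbounded supports and vanishing densities. The stochastic terms in his risk bounds are $O(1/n)$ under conditions that compare the probabilities of small balls in the two groups. For the unmodified estimator, his Theorem 1 gives the parametric rate when $d\le2$. In all of these results the dimension is fixed.

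In this article, we determine how much overlap and how low a dimension matching needs. We first give a finite-sample variance bound that holds for every covariate density and is sharp simultaneously in $n$, $m$, $d$ and the mean inverse propensity score $\Lambda$. It proves the conjecture of Luo and Zhu under the sole overlap condition $\Lambda<\infty$, which we show to be necessary. We then let $d$ grow with $n$ and locate the dimension at which the conjecture stops holding for normal covariates. Finally, we obtain the bias order $(m/n)^{(2-1/k)/d}$ for $d\ge3$ when the treatment odds have $k\ge2$ moments. The density may vanish at the boundary, as the density of reduced covariates typically does. Some condition on the density is unavoidable here: we show that the bias bound of Luo and Zhu does not hold under their assumptions alone.

Section 2 fixes the notation and recalls the theorem to be improved. Section 3 studies how often a subject is used as a match. Sections 4 and 5 treat the variance and the bias, and Section 6 discusses the scope of the results.

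\section{A review of the setting}

\subsection{Potential outcomes and matching}

We observe $n$ independent copies $(X^{(i)},T^{(i)},Y^{(i)})$ of $(X,T,Y(T))$, with covariates $X\in\R^p$, treatment $T\in\{0,1\}$ and potential outcomes $Y(0),Y(1)$. The average causal effect is $\mu=\mu_1-\mu_0$, where $\mu_t=E\{Y(t)\}$.

To impute $Y(t)$, we match on a given function $Z_t\in\R^{d_t}$ of $X$. Call the subjects with $T=t$ \emph{donors} and the others \emph{recipients}. For a recipient $i$, let $J(i)$ consist of the $m$ donors whose values of $Z_t$ are nearest to $Z_t^{(i)}$, or of all donors if there are fewer than $m$. Distances are Euclidean, and a fixed Mahalanobis distance can be absorbed into $Z_t$. The Abadie--Imbens estimator is $\hat\mu=\hat\mu_1-\hat\mu_0$, where
\[
\hat\mu_t=\frac1n\Big\{\sum_{i:\,T^{(i)}=t}Y^{(i)}+\sum_{i:\,T^{(i)}\ne t}\frac1m\sum_{j\in J(i)}Y^{(j)}\Big\}.
\]
Throughout, $1\le m\le n/3$ and $u=m/n$. Let $g_t$ and $\sigma_t^2$ be the conditional mean and variance of $Y(t)$ given $Z_t$, and put
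\[
\pi_t(z)=P(T=t\mid Z_t=z),\qquad \Lambda_t=E\{1/\pi_t(Z_t)\}.
\]
The following assumption is in force in the whole article.

\begin{assumption}\label{a1}
For $t=0,1$, $Z_t$ has a Lebesgue density and $Y(t)\indep(T,Z_{1-t})\mid Z_t$. Almost surely, $\pi_t(Z_t)>0$ and $E\{Y(t)^2\mid Z_t\}\le L^2$.
\end{assumption}

When one value of $t$ is under study, we drop it from $Z_t,d_t,g_t,\sigma_t,\pi_t$ and $\Lambda_t$. Define the measures $F(A)=P(Z\in A,T=t)$ and $Q(A)=P(Z\in A,T\ne t)$, and let $f$ be the density of $F$. Then $dQ=w\,dF$ with $w=(1-\pi)/\pi$, and
\[
\Lambda-2\le\int w^2\,dF=E\{(1-\pi)^2/\pi\}\le\Lambda .
\]
We write $B(x,r)$ for a closed ball and $I(\cdot)$ for an indicator. The positive constants $c$ and $C$ may change from line to line.

Let $K^{(j)}$ be the number of sets $J(i)$ that contain $j$, which is zero if $j$ is a recipient, and put $K=K^{(1)}$. With $e^{(j)}=Y^{(j)}-g(Z^{(j)})$,
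\begin{equation}\label{dec}
\hat\mu_t=\frac1n\sum_{i=1}^ng(Z^{(i)})+\frac1n\sum_{j:\,T^{(j)}=t}\Big(1+\frac{K^{(j)}}m\Big)e^{(j)}+B_n,
\end{equation}
where $nB_n=\sum_{i:\,T^{(i)}\ne t}\{m^{-1}\sum_{j\in J(i)}g(Z^{(j)})-g(Z^{(i)})\}$. Given the design $\mathcal D=\{(Z_0^{(i)},Z_1^{(i)},T^{(i)}):i\le n\}$, the residuals of both groups are independent and centered. Hence
\begin{equation}\label{varlow}
n\min\{\var(\hat\mu_t),\var(\hat\mu)\}\ge E\{I(T^{(1)}=t)\,\sigma^2(Z^{(1)})(1+K/m)^2\}.
\end{equation}

\subsection{Sufficient dimension reduction}

Suppose that the treatment is ignorable, that is, $Y(t)\indep T\mid X$. Let $\beta_t$ be a basis of the central subspace of $Y(t)$ given $X$, so that $Y(t)\indep X\mid X'\beta_t$. The conditional independence in Assumption \ref{a1} then holds for the reduced covariates $Z_t=X'\beta_t$. It also holds when $Z_0=Z_1$ is $X$ itself or the propensity score.

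Theorem 3 of Luo and Zhu (2017) states the orders quoted in the Introduction for these three choices, with $d=\max(d_0,d_1)$ and $m$ fixed. It assumes that $X$ has a density with compact support, that the regressions have Lipschitz Hessians, and that each $\pi_t$ is bounded away from zero. As in that theorem, we take $Z_0$ and $Z_1$ as known.

\section{Reuse of subjects in matching}

The variance is governed by the moments of $K$. Let $\kappa_d$ be the strict kissing number, that is, the largest number of unit vectors in $\R^d$ whose pairwise angles all exceed $60^\circ$. The usual covering and volume arguments give $e^{d/8}\le\kappa_d\le3^d$. Put
\[
a(x,z)=F\{B(x,|x-z|)\}.
\]
The first lemma is a form of the cone lemma of Stone (1977). Its constant comes from the packing argument that bounds the degrees of nearest neighbor graphs (Zeger and Gersho, 1994).

\begin{lem}\label{stone}
For every finite absolutely continuous measure $F$, all $x,z\in\R^d$ and all $v>0$,
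\[
F\{y:a(x,y)\le v\}\le v,\qquad F\{y:a(y,z)\le v\}\le\kappa_dv.
\]
\end{lem}

\begin{proof}
The first inequality holds because $F\{B(x,r)\}$ is continuous and nondecreasing in $r$. For the second, take a compact subset $S$ of $\{y:a(y,z)\le v\}$ and $\epsilon>0$. Around each $y\in S$ choose an open ball $O_y$ with radius larger than $|y-z|$ and mass at most $v+\epsilon$. Let $y_j$ be a point of $S\setminus\bigcup_{i<j}O_{y_i}$ farthest from $z$, for as long as this compact set is nonempty. For $i<j$ we have $|y_j-y_i|>|y_i-z|\ge|y_j-z|>0$, so the angle at $z$ between $y_i$ and $y_j$ exceeds $60^\circ$. The selection therefore stops within $\kappa_d$ steps, and $F(S)\le\kappa_d(v+\epsilon)$. Let $\epsilon\to0$ and take the supremum over $S$.
\end{proof}

Lemma \ref{stone} bounds both marginal integrals of any kernel that decreases in $a(x,z)$. Using the two bounds together, as in Schur's test, replaces the supremum of $w$ by a moment. For a Borel set $S$, let $K_S$ count the recipients with $Z^{(i)}\in S$ that are matched to subject 1. Write $(x)_k=x(x-1)\cdots(x-k+1)$.

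\begin{lem}\label{mom}
We have $E(K_S)\le mQ(S)$ and, for every integer $k\ge2$,
\[
E\{(K_S)_k\}\le2(4km)^k\kappa_d^{k-1}\int_Sw^k\,dF .
\]
\end{lem}

\begin{proof}
The first bound follows from exchangeability, since each recipient has at most $m$ matches. For the second we may assume $n>k$. Suppose that subject 1 is a donor at $z$ and that $k$ specified subjects are recipients at $x_1,\ldots,x_k$. The $i$th of them uses subject 1 with probability $\psi\{a(x_i,z)\}$, where
\[
\psi(a)=P\{\mathrm{Bin}(n-k-1,a)<m\}\le2^{m-1}(1-a/2)^{n-k-1}\le2^{m+k}e^{-na/2}.
\]
Since $\psi\le1$, we get $\psi(a)\le\psi(a)^{1/m}\le2^{k+1}e^{-a/(2u)}$. A minimum is at most the geometric mean, so all $k$ recipients use subject 1 with probability at most $2^{k+1}\prod_i\Phi(x_i,z)$, where $\Phi=e^{-a/(2ku)}$. Thus
\begin{equation}\label{fact}
E\{(K_S)_k\}\le2^{k+1}n^k\int\Big\{\int_S\Phi(x,z)w(x)\,dF(x)\Big\}^kdF(z).
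\end{equation}
Lemma \ref{stone} and the identity $e^{-a/b}=\int_0^\infty I(a\le v)b^{-1}e^{-v/b}dv$ give
\[
\int\Phi(x,z)\,dF(z)\le2ku,\qquad\int\Phi(x,z)\,dF(x)\le2ku\kappa_d .
\]
By H\"older's inequality, the $k$th power in (\ref{fact}) is at most $(2ku\kappa_d)^{k-1}\int_S\Phi(x,z)w(x)^kdF(x)$. Integration over $z$ gives the result.
\end{proof}

We also need the standard description of the matches of one recipient. For $0<v<F(\R^d)$, let $R_v(x)$ be the smallest $r$ with $F\{B(x,r)\}=v$. Let $F_{x,v}$ be the restriction of $F/v$ to $B(x,R_v(x))$.

\begin{lem}\label{order}
Given that subject 1 is a recipient at $x$, there is a random variable $U$, distributed as the $(m+1)$th smallest of $n-1$ independent uniform variables, with the following property. Given $U=v<F(\R^d)$, the matches of subject 1, listed in random order, are $m$ independent draws from $F_{x,v}$. Moreover, for every $s>0$,
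\begin{equation}\label{Umom}
E(U^s)\le C_su^s,\qquad P(u/4\le U\le8u)\ge1/2 .
\end{equation}
\end{lem}

\begin{proof}
Give each donor $j\ge2$ the score $a(x,Z^{(j)})$, and each recipient $j\ge2$ an independent score that is uniform on $(F(\R^d),1)$. The scores are independent and uniform on $(0,1)$. Let $U$ be the $(m+1)$th smallest. Given $U=v$, the $m$ subjects with smaller scores are independent and conditioned on a score below $v$, which proves the first claim. For integer $s$, $E(U^s)=\prod_{i=1}^s(m+i)/(n+i-1)\le(s+1)^su^s$, and Jensen's inequality covers the other $s$. Markov's inequality, applied to $U$ and to the number of scores below $u/4$, bounds each of $P(U>8u)$ and $P(U<u/4)$ by $1/4$.
\end{proof}

\section{Asymptotic study of the variance}

We use the inequality of Efron and Stein (1981) in the following form. If $S$ is a square integrable function of independent observations and $S_j$ does not depend on the $j$th of them, then $\var(S)\le\sum_jE(S-S_j)^2$. Devroye et al.\ (2018) and Sharpnack (2019) applied it to related nearest neighbor statistics.

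\subsection{Case 1: Arbitrary covariates}

The following theorem gives the worst-case variance at every sample size and in every dimension.

\begin{thm}\label{tvar}
There are absolute constants $c,C>0$ such that the following statements hold.

\noindent(1) Under Assumption \ref{a1},
\[
\var(\hat\mu_t)\le CL^2\min(\kappa_d\Lambda/n,\,1/m).
\]
In particular, $\var(\hat\mu)\le2CL^2(\kappa_{d_0}\Lambda_0+\kappa_{d_1}\Lambda_1)/n$.

\noindent(2) For all $d\ge1$, $\Lambda\ge2$ and $n\ge\Lambda m$, there is a smooth, compactly supported density of $Z$ for which, with $\pi\equiv1/\Lambda$, $g\equiv0$ and $\sigma\equiv1$,
\[
\min\{\var(\hat\mu_t),\var(\hat\mu)\}\ge c\min(\kappa_d\Lambda/n,\,1/m).
\]
\end{thm}

\begin{proof}
(1) Let $\Delta^{(j)}$ be the change in the sum $nB_n$ when subject $j$ is deleted. Deleting a recipient removes one term. Deleting a donor replaces or removes one match for each of $K^{(j)}$ recipients. Since $|g|\le L$,
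\begin{equation}\label{del}
|\Delta^{(j)}|\le2L(1+K^{(j)}/m),\qquad n\,\var(B_n)\le E\{(\Delta^{(1)})^2\}.
\end{equation}
The other two terms in (\ref{dec}) have variances at most $L^2/n$ and $L^2E(1+K/m)^2/n$. As $E(K)\le m$, it follows that
\begin{equation}\label{varup}
n\,\var(\hat\mu_t)\le18L^2E(1+K/m)^2\le18L^2\big[4+E\{(K)_2\}/m^2\big].
\end{equation}
Lemma \ref{mom} gives $E\{(K)_2\}\le128m^2\kappa_d\Lambda$, and $K\le n$ gives $E\{(K)_2\}\le nm$. This proves (1).

(2) Let $l=\min\{\kappa_d,\lfloor n/(\Lambda m)\rfloor\}\ge1$. Form a cluster from a center and $l$ satellites, where the satellites are at distance one from the center and at distance more than one from each other. Take $\nu=\lceil4n/\{\Lambda m(l+1)\}\rceil$ copies of the cluster, far apart. Spread probability $\eta=1/\{\nu(l+1)\}$ smoothly over a small ball around each of these points. Then $\Lambda u/8\le\eta\le\Lambda u/4$.

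Suppose that subject 1 is a donor in a central ball, and that subjects 2 and 3 are recipients in satellite balls of the same cluster. This event has probability at least $\{\Lambda(l+1)\}^{-1}(l\eta/2)^2$. If the balls are small enough, any donor closer than subject 1 to either recipient lies in a ball that contains one of the three subjects. The expected number of other donors in those balls is at most $3n\eta/\Lambda\le3m/4$. By Markov's inequality, both recipients use subject 1 with conditional probability at least $1/4$. Therefore
\[
E\{(K)_2\}\ge\frac{(n-1)(n-2)\,l^2\eta^2}{16\Lambda(l+1)}\ge c\,l\Lambda m^2 .
\]
Now apply (\ref{varlow}), and note that $l\Lambda/n\ge\min\{\kappa_d\Lambda/n,1/(2m)\}$.
\end{proof}

Part (1) replaces the order $n^{-\min(1,6/d)}$ by $n^{-1}$, uniformly in $m$, and so proves the conjecture of Luo and Zhu. Under their assumptions $g$ and $w$ are bounded, and then $E\{\sigma^2(Z)\}<\infty$ is enough for this order. Indeed, the argument for (\ref{fact}) then bounds $E\{(K/m)^2\mid Z^{(1)}\}$ by a constant. The theorem also shows two separate gains from SDR. It lowers $\kappa_d$, and by Jensen's inequality it cannot increase $\Lambda$.

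We next show that $\Lambda<\infty$ is necessary for each fixed distribution, and we identify the limit. Let $\mathcal A$ be the set of $x\in\R^d$ such that $B(x,|x|)$ contains fewer than $m$ points of a Poisson process with intensity $m$. Its volume satisfies
\[
E|\mathcal A|=\int_0^\infty P\{\mathrm{Poisson}(mv)<m\}\,dv=1.
\]
Put $\zeta_{m,d}=E|\mathcal A|^2$, which is the finite constant $\alpha(m,d)/m^2$ of Chen and Han (2024), and put $\zeta_{\infty,d}=1$. For $m\in\{1,2,\ldots,\infty\}$, define
\[
V_m=\var\{g_1(Z_1)-g_0(Z_0)\}+\sum_{t=0}^1E\Big[\sigma_t^2\Big\{\frac1{\pi_t}+\frac{1-\pi_t}m+(\zeta_{m,d_t}-1)\frac{(1-\pi_t)^2}{\pi_t}\Big\}\Big],
\]
where $\sigma_t$ and $\pi_t$ are evaluated at $Z_t$.

\begin{thm}\label{tclt}
Fix a distribution that satisfies Assumption \ref{a1}. Let $m$ be fixed, or let $m\to\infty$ with $m/n\to0$, and write $V$ for $V_m$ or $V_\infty$ accordingly.

\noindent(1) If $\Lambda_t=\infty$ and $\sigma_t$ is bounded away from zero for some $t$, then $n\,\var(\hat\mu)\to\infty$.

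\noindent(2) If $\Lambda_0+\Lambda_1<\infty$ and $g_0,g_1$ are continuous, then $n\,\var(\hat\mu)\to V$, and $\sqrt n\{\hat\mu-E(\hat\mu)\}\to N(0,V)$ in distribution.
\end{thm}

\begin{proof}
We first find the limit of $K/m$, localizing at Lebesgue points as in Devroye et al.\ (2017). Condition on subject 1 being a donor at a Lebesgue point $z$ of $f$ and $wf$ with $f(z)>0$. This covers $F$-almost every $z$. Move $z$ to the origin and multiply distances by $\{f(z)/u\}^{1/d}$. On each bounded set, the intensities of the other donors and of the recipients, divided by $m$, then converge in $L^1$ to $1$ and $w(z)$.

Suppose that $m$ is fixed. On bounded sets, the two point processes converge jointly in total variation to independent Poisson processes. In the limit model, the count $K_*$ that corresponds to $K$ is conditionally Poisson with mean $mw(z)|\mathcal A|$. Let $K_\varrho$ and $K_{*,\varrho}$ count only the recipients in $B(0,\varrho)$. They depend only on the points in $B(0,2\varrho)$, so the conditional law of $K_\varrho$ converges to that of $K_{*,\varrho}$. By Fatou's lemma and Lemma \ref{mom},
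\[
\limsup_nE(K-K_\varrho)\le m\int w\,dF-\int E(K_{*,\varrho}\mid z)\,dF(z),
\]
and the right side tends to zero as $\varrho\to\infty$. Hence, given $T^{(1)}=t$, the pair $(Z^{(1)},K)$ converges in total variation to $(Z^{(1)},K_*)$. The first two conditional moments of $K_*/m$ are $w$ and $w/m+\zeta_{m,d}w^2$.

Suppose that $m\to\infty$. Let $\varrho$ be the radius of a ball with unit volume, and let $0<\epsilon<1/2$. There are finitely many balls of radius $(1-\epsilon)\varrho$ such that every $B(x,|x|)$ with $|x|\le(1-2\epsilon)\varrho$ lies in one of them. By Chebyshev's inequality, each contains fewer than $m$ other donors with probability tending to one. Also, $B(0,(1-2\epsilon)\varrho)$ contains $m\{(1-2\epsilon)^dw(z)+o_P(1)\}$ recipients. By dominated convergence, the positive part of $I(T^{(1)}=t)w(Z^{(1)})-K/m$ therefore tends to zero in $L^1$. This difference has a nonnegative mean by Lemma \ref{mom}, so it tends to zero in $L^1$ itself.

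In both cases, Fatou's lemma gives $\liminf E(K/m)^2\ge\int w^2dF$. Together with (\ref{varlow}), this proves (1).

For (2), write $K=K_S+K_{S^c}$ with $S=\{w\le M\}$. By Lemma \ref{mom}, the third moment of $K_S/m$ is bounded in $n$, and
\[
E(K_{S^c}/m)^2\le Q(S^c)+128\kappa_d\int_{S^c}w^2\,dF,
\]
which tends to zero as $M\to\infty$, uniformly in $n$. Thus $(K/m)^2$ is uniformly integrable.

We next show that $n\,\var(B_n)\to0$. For a recipient $i$, let $O^{(i)}$ be the largest value of $|g(Z^{(j)})-g(Z^{(i)})|$ over its $m+1$ nearest donors. When there are more than $m$ donors, $\sum_j|\Delta^{(j)}|\le3\sum_iO^{(i)}$. The opposite event has vanishing probability, and on it $\sum_j|\Delta^{(j)}|\le4Ln$. Almost every recipient lies in the support of $F$, so the distance to its $(m+1)$th nearest donor tends to zero in probability. As $g$ is bounded and continuous, $E|\Delta^{(1)}|\to0$. The claim follows from (\ref{del}) and uniform integrability.

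Now consider
\[
W_n=n^{-1}\sum_{j:\,T^{(j)}=t}\sigma^2(Z^{(j)})(1+K^{(j)}/m)^2 .
\]
By the limits above and uniform integrability, $E(W_n)$ converges to
\[
\int\sigma^2(1+2w+w/m+\zeta_{m,d}w^2)\,dF,
\]
read with $m=\infty$ in the diverging case. This is the $t$th summand in $V$. If each $K^{(j)}/m$ is truncated at $M$, deleting subject 1 changes $nW_n$ by at most $C_M(1+K/m)$. The truncated average therefore has variance $O(1/n)$. The truncation error is small in $L^1$ for large $M$, uniformly in $n$, so $W_n-E(W_n)\to0$ in probability.

The variables $I(T^{(1)}=t)(1+K/m)^2(e^{(1)})^2$ are also uniformly integrable. On $\{K/m\le M\}$ they are dominated, and their mean on the complement is at most $L^2E\{(1+K/m)^2I(K/m>M)\}$. Hence Lindeberg's condition holds in probability given $\mathcal D$.

By (\ref{dec}), $\sqrt n\{\hat\mu-E(\hat\mu)\}$ differs from $S_1+S_2$ by a term that vanishes in $L^2$. Here $S_1$ is the centered and normalized sum of $g_1(Z_1^{(i)})-g_0(Z_0^{(i)})$, and $S_2$ collects the weighted residuals of both groups. The conditional characteristic function of $S_2$ given $\mathcal D$ converges in probability to that of a centered normal law, whose variance is the sum over $t$ in $V$. Since $S_1$ is $\mathcal D$-measurable, asymptotically normal and uncorrelated with $S_2$, both assertions in (2) follow.
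\end{proof}

The form of $V$ is due to Abadie and Imbens (2006) for $d=1$, to Chen and Han (2024) for fixed $m$, and to Lin, Ding and Han (2023) for diverging $m$. Theorem \ref{tclt} removes their conditions on the support, their bounds on the density and strict overlap, and its centering is not random. When $Z_0=Z_1=X$, $V_\infty$ is the efficiency bound of Hahn (1998). For outcome variances bounded away from zero, matching thus has variance $O(1/n)$ exactly when that bound is finite.

\subsection{Case 2: Normal covariates of growing dimension}

SDR is of most use when $p$ is large, so it is natural to ask whether the conjecture holds uniformly in the dimension. Theorem \ref{tvar}(2) shows that it does not, but by means of an irregular density. We now consider normal covariates, standardized as in Mahalanobis matching. In high dimensions a few points become the neighbors of many others. Newman, Rinott and Tversky (1983) studied such counts through iterated limits in $n$ and $d$, and Radovanovi\'c, Nanopoulos and Ivanovi\'c (2010) studied the effect under the name hubness. The next theorem quantifies it for all $n$, $m$ and $d$.

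\begin{thm}\label{tgauss}
Suppose that $Z\sim N(0,I_d)$, $\tau\le\pi\le1-\tau$ and $\sigma^2\ge\tau$ for some $\tau>0$. Put
\[
\Xi=\min\{d\,(m/n)^{4/d},\ \log(n/m)\}.
\]
There are constants $c,C>0$, depending only on $\tau$ and $L$, such that
\[
c\,e^{c\Xi}\le n\,\var(\hat\mu_t)\le Ce^{C\Xi}.
\]
If $Z_0=Z_1$, the same bounds hold for $\hat\mu$.
\end{thm}

\begin{proof}
Let $\Gamma$ be the standard normal measure, $\varphi$ its density, and $\omega_d$ the volume of the unit ball. We will use
\begin{equation}\label{chi}
E\,e^{s(d-|Z|^2)}=e^{sd}(1+2s)^{-d/2}\le e^{ds^2},\qquad s\ge0 .
\end{equation}

\emph{Upper bound.} Let $G_v(z)$ be the $\Gamma$-measure of $\{x:\Gamma(B(x,|x-z|))\le v\}$. We claim that, for an absolute constant $C_0$ and all $v>0$,
\begin{equation}\label{rev}
\|G_v\|_{L^2(\Gamma)}\le C_0v\exp(C_0d\epsilon^2),\qquad\epsilon=v^{2/d}.
\end{equation}
Lemma \ref{stone} gives $G_v\le3^dv$, so we may assume that $\epsilon$ is below a small absolute constant. Write $G_v=G'+G''$, where $G'$ comes from the points with $|x|^2\le9d$. By Lemma \ref{stone} and the Chernoff bound,
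\[
\int G''d\Gamma\le v\,P(|Z|^2>9d)\le3^{-d}v.
\]
Since $G''\le3^dv$, this gives $\|G''\|_{L^2(\Gamma)}\le v$.

Take a point $x=z+r\theta$, with $|\theta|=1$, that contributes to $G'(z)$. If $\xi$ is uniform on the unit ball, then for any $s>0$,
\begin{equation}\label{ball}
\Gamma(B(x,s))\ge\omega_ds^d\varphi(x)e^{-s^2/2}E(e^{s|x|\xi_1}).
\end{equation}
The last factor is at least one, and $\omega_d\ge(4/d)^{d/2}$. For $s^2\le d$, the right side is therefore at least $(cs^2/d)^{d/2}$. It follows that $r^2\le C_1d\epsilon\le d$ for an absolute constant $C_1$, and so $|z|\le4\sqrt d$.

To refine (\ref{ball}), put $\lambda=r^2|x|^2/(2d)\le Cd\epsilon$. The moments $E(\xi_1^{2j})=\prod_{i=1}^j(2i-1)/(d+2i)$ give
\[
E(e^{r|x|\xi_1})=\sum_{j\ge0}\frac{\lambda^j}{j!}\prod_{i=1}^j\Big(1+\frac{2i}d\Big)^{-1}
\ge\sum_{j\ge0}\frac{\lambda^j}{j!}e^{-j(j+1)/d}\ge\exp\Big(\lambda-\frac{\lambda^2+2\lambda}d\Big),
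\]
where the last step is Jensen's inequality for the Poisson distribution. We also have $r^2/2-\lambda=r^2(d-|x|^2)/(2d)$ and $d-|x|^2\le(d-|z|^2)_++2\sqrt d\,|z'\theta|$. Since $\Gamma(B(x,r))\le v$, (\ref{ball}) yields
\[
\omega_dr^d\varphi(z+r\theta)\le M(z,\theta):=Cv\exp\big[C\{d\epsilon^2+\epsilon(d-|z|^2)_++\epsilon\sqrt d\,|z'\theta|\}\big].
\]
For $s^2\le C_1d\epsilon$ and $|z|\le4\sqrt d$, with $\epsilon$ small,
\[
\frac{\partial}{\partial s}\{s^d\varphi(z+s\theta)\}=(d-sz'\theta-s^2)s^{d-1}\varphi(z+s\theta)\ge\frac d2s^{d-1}\varphi(z+s\theta).
\]
Integrate along each ray from $z$ up to the supremum of the contributing radii. In polar coordinates, this gives $G'(z)\le2E\{M(z,\theta)\}$ with $\theta$ uniform on the sphere. For each $\theta$, the variable $Z'\theta$ is standard normal. Hence (\ref{chi}) and the Cauchy--Schwarz inequality give $E\{M(Z,\theta)^2\}\le Cv^2e^{Cd\epsilon^2}$, which proves (\ref{rev}).

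Now $\tau\Gamma\le F\le\Gamma$ and $Q\le\Gamma$. By (\ref{fact}) with $k=2$ and Minkowski's inequality,
\[
[E\{(K)_2\}]^{1/2}\le3n\sum_{j\ge1}e^{-\tau(j-1)/4}\|G_{ju}\|_{L^2(\Gamma)} .
\]
Suppose that $d\ge4$ and $4C_0u^{4/d}\le\tau/8$. Since $j^{4/d}\le1+4j/d$, (\ref{rev}) bounds the right side by $Cm\exp(C_0du^{4/d})$. Then (\ref{varup}) gives $n\,\var(\hat\mu_t)\le C\exp(Cdu^{4/d})$. In the remaining cases $d\le4+Cdu^{4/d}$, and the same bound follows from Theorem \ref{tvar} and $\kappa_d\le3^d$. That theorem also gives $n\,\var(\hat\mu_t)\le C/u$. The upper bound follows. It did not use $\sigma^2\ge\tau$, so it applies to both groups when $Z_0=Z_1$.

\emph{Lower bound.} By (\ref{varlow}), we may assume that $\Xi$ exceeds a large constant, so that $u$ is small. We show that a fixed proportion of all matches falls in a set of probability at most $e^{-c\Xi}$.

Fix $x$ with $d/2\le|x|^2\le d$, and a ball $B=B(x,R)$ whose measure $v=\Gamma(B)$ lies in $[u/4,8u/\tau]$. For $0<\epsilon\le1$, let $\rho=1-\epsilon$ and $P_\epsilon=N(\rho x,\epsilon I_d)$. Then
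\[
\frac{d\Gamma}{dP_\epsilon}(z)=\epsilon^{d/2}\exp\Big\{\frac{\rho|z-x|^2}{2\epsilon}-\frac{\rho|x|^2}2\Big\}.
\]
Under $P_\epsilon$, $|z-x|^2$ has mean $\epsilon^2|x|^2+\epsilon d$ and variance at most $6d\epsilon^2$. It is thus within $4\epsilon\sqrt d$ of its mean with probability more than $1/2$. Since $P_1=\Gamma$ and $v<1/2$, we can choose $\epsilon\in(0,1)$ with
\[
R^2=\epsilon^2|x|^2+\epsilon d+4\epsilon\sqrt d.
\]
The largest value $\ell$ of the likelihood ratio on $B$ then satisfies
\begin{equation}\label{tilt}
\log\ell=\frac d2(\log\epsilon+\rho)-\frac{\rho^2|x|^2}2+2\rho\sqrt d,\qquad\frac12\ell e^{-4\rho\sqrt d}\le v\le\ell .
\end{equation}

Put $y=\rho\epsilon\sqrt d$. The inequality $v\le\ell$ gives $\epsilon\ge e^{-5}v^{2/d}$, so $y^2\ge c\,dv^{4/d}$ if $\rho\ge1/2$. If $\rho<1/2$, then $\log\epsilon+\rho\ge-\rho^2$, and (\ref{tilt}) gives
\[
\log\{1/(2v)\}\le d\rho^2+2\rho\sqrt d\le8y^2+1.
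\]
In both cases $y\ge y_0:=c_1\sqrt\Xi$, where $c_1>0$ depends only on $\tau$.

Let $A=\{z:|z|^2\le d-y_0\sqrt d/2\}$. By (\ref{chi}), $\Gamma(A)\le e^{-y_0^2/16}$. Under $P_\epsilon$, write $z=\rho x+\sqrt\epsilon\,\xi$, now with $\xi$ standard normal. As $\rho^2+\epsilon=1-\rho\epsilon$,
\[
|z|^2\le d-y\sqrt d+2\rho\sqrt\epsilon\,x'\xi+\epsilon(|\xi|^2-d).
\]
Outside $A$, one of the last two terms exceeds $d\rho\epsilon/4$. The normal and chi-squared tail bounds give
\[
P_\epsilon(A^c)\le e^{-d\epsilon/128}+e^{-d\rho^2/128}\le2e^{-\rho y\sqrt d/128}.
\]
By (\ref{tilt}), and because $\rho\sqrt d\ge y\ge y_0$ is large,
\[
\frac{F(B\setminus A)}{F(B)}\le\frac{\ell P_\epsilon(A^c)}{\tau v}\le\frac4\tau\exp\{\rho\sqrt d\,(4-y/128)\}\le\frac12 .
\]
Every ball with $F$-mass in $[u/4,8u]$ has $\Gamma$-mass in $[u/4,8u/\tau]$. By Lemma \ref{order}, a recipient at $x$ therefore has at least $m/4$ matches in $A$ on average. The probability that $d/2\le|Z|^2\le d$ and $T\ne t$ is at least $c\tau$ for all $d$. By exchangeability, $E\{K\,I(Z^{(1)}\in A)\}\ge cm$. The Cauchy--Schwarz inequality gives $E(K/m)^2\ge c/\Gamma(A)\ge ce^{c\Xi}$, and (\ref{varlow}) gives the lower bound.
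\end{proof}

For fixed $m$, the variance is therefore $O(1/n)$ if and only if $d\,n^{-4/d}$ stays bounded. This holds when $d\le4\log n/\log\log n$, and it fails when $d\ge(4+\epsilon)\log n/\log\log n$ for a fixed $\epsilon>0$. Once $d$ is of order $\log n$ or more, the variance is inflated by a power of $n$, even in a randomized experiment with constant regressions. By contrast, the bound of Theorem \ref{tvar} for the reduced covariates does not involve $p$.

\section{Asymptotic study of the bias}

A positive lower bound on the density is poorly suited to SDR. If $X$ is uniform on a ball, for example, the density of every proper projection vanishes at the boundary of its support. We use instead a Euclidean form of the measure contraction property of Sturm (2006) and Ohta (2007).

\begin{assumption}\label{a2}
The set $\Omega=\{f>0\}$ is bounded, open and convex. For some $N\ge0$,
\[
f\{x+\theta(y-x)\}\ge(1-\theta)^Nf(x)\qquad\text{for all }x,y\in\Omega,\ 0\le\theta<1.
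\]
\end{assumption}

The inequality holds if $\log f$ is Lipschitz on $\Omega$, or if $f$ is a nonnegative power of a positive concave function. It is preserved under products. It concerns the donors only, and it can be imposed on the original covariates, as the next lemma shows.

\begin{lem}\label{proj}
If the density of $X$ given $T=t$ satisfies Assumption \ref{a2} with exponent $N$, then so does that of $X'\beta$, with exponent $N+p-d$, for every $p\times d$ matrix $\beta$ of rank $d$.
\end{lem}

\begin{proof}
The assumption is invariant under invertible linear maps, so let $X'\beta$ consist of the first $d$ coordinates. Write $f_X$ for the joint density and $f$ for the marginal. The set where $f>0$ is the projection of a bounded open convex set, and so has the same properties. Take $x$ and $y$ in it, and choose $s_0$ with $f_X(y,s_0)>0$. With $x_\theta=x+\theta(y-x)$,
\[
f(x_\theta)=(1-\theta)^{p-d}\int f_X\{x_\theta,s+\theta(s_0-s)\}\,ds\ge(1-\theta)^{N+p-d}f(x).\qedhere
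\]
\end{proof}

Let $\|\cdot\|_k$ be the norm in $L^k(F)$. For $2\le k<\infty$, $\|w\|_k$ is finite exactly when $E(\pi^{1-k})$ is finite. Thus $k=2$ is the condition $\Lambda<\infty$, and $k=\infty$ is strict overlap. No smoothness of $\pi$ is required below.

\begin{thm}\label{tbias}
Suppose that Assumption \ref{a2} holds and that $g$ has a Lipschitz gradient on $\Omega$. There is a constant $C$, depending only on $f$ and $g$, such that for $2\le k\le\infty$,
\[
|E(\hat\mu_t)-\mu_t|\le
\begin{cases}
C\|w\|_k\,(m/n)^{(2-1/k)/d},&d\ge3,\\
C\|w\|_2\,(m/n)^{1/2},&d\le2 .
\end{cases}
\]
For a fixed distribution with $k<\infty$ and $\|w\|_k<\infty$, the bias is of smaller order than this bound as $m/n\to0$.
\end{thm}

\begin{proof}
Put $b_v(x)=\int g\,dF_{x,v}-g(x)$. By (\ref{dec}) and Lemma \ref{order},
\begin{equation}\label{mix}
E(\hat\mu_t)-\mu_t=\int w\,\bar b\,dF,\qquad\bar b(x)=E[b_U(x)I\{U<F(\R^d)\}]+O(u^3),
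\end{equation}
uniformly in $x$. Here $\bar b(x)$ is the expected imputation error at $x$, which does not depend on $w$. We bound the norms of $b_v$ for a fixed $v<F(\R^d)$.

\emph{Properties of $f$.} Translate so that $B(0,r_0)\subset\Omega$ for some $r_0>0$, and let $\delta(x)$ be the distance from $x$ to $\Omega^c$. For $|\tilde x-x|<\delta(x)$, Assumption \ref{a2} gives $f(\tilde x)\ge\{1-|\tilde x-x|/\delta(x)\}^Nf(x)$. Hence $\log f$ is locally Lipschitz on $\Omega$. Wherever it is differentiable, $(y-x)'\nabla\log f(x)\ge-N$ for all $y\in\Omega$. Taking $y$ in the open ball of radius $\delta(x)$ around $x$, and then in $B(0,r_0)$, we get
\begin{equation}\label{grad}
|\nabla\log f|\le N/\delta,\qquad r_0|\nabla\log f(x)|\le N-x'\nabla\log f(x).
\end{equation}
Also, $f$ is bounded, because $f(x)\le2^Nf(x/2)$ and the points $x/2$ lie in a compact subset of $\Omega$. For $q>0$, (\ref{grad}) gives $r_0|\nabla f^q|\le Nqf^q-x'\nabla f^q$. On a segment from the origin within $\Omega$,
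\[
-\int_0^\varrho r^d\,\partial_rf^q\,dr\le d\int_0^\varrho r^{d-1}f^q\,dr.
\]
Integration in polar coordinates therefore shows that
\begin{equation}\label{bv}
\int_\Omega|\nabla f^q|\,dx<\infty\qquad\text{for every }q>0 .
\end{equation}

\emph{A pointwise bound.} Write $R=R_v(x)$, $h=v^{1/d}$ and $H=H(x)=hf(x)^{-1/d}$. Note that $R\le\mathrm{diam}\,\Omega$. With $\theta=R/(2\,\mathrm{diam}\,\Omega)$, the set $x+\theta(\Omega-x)$ lies in $B(x,R)$, and $f\ge2^{-N}f(x)$ on it. Therefore
\begin{equation}\label{rad}
f(x)R^d\le Cv,\qquad|b_v(x)|\le CR\le CH .
\end{equation}
Choose $c_2>0$ so small that $R\le\delta/2$ on $\Omega_1=\{H<c_2\delta\}$. For $x\in\Omega_1$, (\ref{grad}) shows that $f$ is comparable to $f(x)$ on $B(x,R)$. Taylor's formula gives $|b_v(x)|\le CR^2+C|D(x)|$, where, by integration by parts,
\begin{equation}\label{drift}
D(x)=\frac1v\int_{B(x,R)}(y-x)f(y)\,dy=\frac1{2v}\int_{B(x,R)}(R^2-|y-x|^2)\nabla f(y)\,dy .
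\end{equation}
By (\ref{grad}), $|D|\le CR^2/\delta$ on $\Omega_1$. Combining this with (\ref{rad}), we have on all of $\Omega$
\begin{equation}\label{point}
|b_v|\le CH\min(1,H/\delta).
\end{equation}

\emph{A boundary integral.} Let $W=\delta^{-1}\min(\delta/H,H/\delta)$. We claim that
\begin{equation}\label{layer}
\int_\Omega W\,dx\le C\qquad\text{uniformly in }v.
\end{equation}
Write $x=(1-s)y$ with $y\in\partial\Omega$ and $0<s\le1$. By convexity, $r_0s\le\delta(x)\le Cs$, so $W$ is bounded for $s\ge1/2$. By Assumption \ref{a2}, the function $\ell(s)=(1-s)^{-N}f\{(1-s)y\}$ is nondecreasing. For $s\le1/2$, the ratio $\delta/H$ is comparable to $\chi(s)=s\,\ell(s)^{1/d}/h$. Since $\chi(s)/s$ is nondecreasing, each set $\{2^j\le\chi<2^{j+1}\}$ has measure at most $\log2$ under $ds/s$. Hence
\[
\int_0^{1/2}\min(\chi,1/\chi)\,\frac{ds}s\le C\sum_{j\in\mathbb Z}2^{-|j|}.
\]
Integration over the directions of $y$ proves (\ref{layer}).

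\emph{Norms of $b_v$.} If $d\le2$, then (\ref{rad}) gives $fb_v^2\le CfR^d\le Cv$, so $\|b_v\|_2\le Cv^{1/2}$. Now let $d\ge3$. By (\ref{point}) and the boundedness of $f$,
\[
fb_v^2\le CfH^3W=Ch^3f^{1-3/d}W\le Ch^3W.
\]
Thus $\|b_v\|_2\le Ch^{3/2}$.

Outside $\Omega_1$ we have $1/H\le CW$, so $f|b_v|\le CfH^2W\le Ch^2W$. On $\Omega_1$ we have $fR^2\le Ch^2$, and it remains to integrate $f|D|$. A given $y$ enters (\ref{drift}) only for points $x$ with $f(x)$ comparable to $f(y)$ and $|x-y|\le CH(y)$. These points fill a volume of at most $Cv/f(y)$. By Fubini's theorem and (\ref{bv}) with $q=1-2/d$,
\[
\int_{\Omega_1}f|D|\,dx\le C\int_\Omega H^2|\nabla f|\,dy=Ch^2\int_\Omega f^{-2/d}|\nabla f|\,dy\le Ch^2 .
\]
Thus $\|b_v\|_1\le Ch^2$. For the exponent $k^*$ conjugate to $k$, H\"older's inequality gives
\[
\|b_v\|_{k^*}\le\|b_v\|_1^{1-2/k}\|b_v\|_2^{2/k}\le Cv^{(2-1/k)/d}.
\]
The stated bounds now follow from (\ref{mix}), (\ref{Umom}), and the inequalities of H\"older and Minkowski.

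For the last assertion, let $S$ be a compact subset of $\Omega$. By (\ref{point}), its contribution to (\ref{mix}) is $O(u^{2/d})$, which is of smaller order than the bound. The contribution of $\Omega\setminus S$ obeys the bound with $w$ restricted to that set. For finite $k$, the norm of this restriction tends to zero as $S$ increases to $\Omega$.
\end{proof}

With $k=\infty$ and $d\ge3$, the theorem gives the order $n^{-2/d}$ of Luo and Zhu, now for densities that may vanish at the boundary. The next theorem shows that the exponent is sharp for every $k$, and that Assumption \ref{a2} cannot simply be dropped.

\begin{thm}\label{tlow}
Let $g(x)=x_1$.

\noindent(1) Let $f=1/2$ on $(0,1)^d$ and $2\le k\le\infty$. For every sufficiently small $u=m/n$, there is a $w$ with $\|w\|_k\le C$ for which the bias of $\hat\mu_t$ is at least $cu^{(2-1/k)/d}$. There is also a single $w$ with $\|w\|_k<\infty$ for which the bias is at least $cu^{(2-1/k)/d}/\log(1/u)$ for all small $u$.

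\noindent(2) Fix $m$, $d$ and $s>1$. There is a distribution with a compactly supported density of $Z$, and with $\pi$ bounded away from zero and one, for which the bias of $\hat\mu_t$ is not $O(n^{-s/d})$.
\end{thm}

\begin{proof}
(1) If $x_1\le1/2$, reflection in the hyperplane $\{y_1=x_1\}$ maps the part of $B(x,R_v(x))\cap(0,1)^d$ with $y_1<x_1$ into the other part. Hence $b_v(x)\ge0$. Since $R_v(x)\le Cv^{1/d}$, there is a $c_3>0$ such that $F_{x,v}\{y:y_1\le4c_3v^{1/d}\}\le1/2$. It follows that $b_v(x)\ge c_3v^{1/d}$ whenever $x_1\le c_3v^{1/d}$. Put $h=u^{1/d}$. By (\ref{mix}) and (\ref{Umom}), for small $u$ and some $c_4>0$,
\begin{equation}\label{face}
\bar b(x)\ge-Cu^3\quad\text{if }x_1\le1/2,\qquad\bar b(x)\ge ch\quad\text{if }x_1\le c_4h .
\end{equation}
The symmetry $x_1\mapsto1-x_1$ gives $\int\bar b\,dF=O(u^3)$. Take $w$ proportional to
\[
1+h^{-1/k}I(x_1\le c_4h)\qquad\text{or to}\qquad1+\frac{x_1^{-1/k}}{\log(1/x_1)}I(x_1\le1/2),
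\]
normalized so that $\int w\,dF=1/2$. Both choices have bounded $L^k$ norm, and (\ref{face}) gives the two lower bounds.

(2) Fix $0<\eta<1/2$ with $1+2\eta<s$, and let $l_j=j^{-1-\eta}$. Lay intervals of lengths $l_1,l_1,l_2,l_2,\ldots$ end to end, and let $I_j$ be the second interval of length $l_j$. Let $f$ be constant on the bounded set $\bigcup_jI_j\times(0,1)^{d-1}$, with total mass $1/2$. Formula (\ref{mix}) still holds, since it does not use Assumption \ref{a2}.

Consider a slab with $l_j\ge h^{1-\eta}$, and a point $x$ in it within a small multiple of $h$ from its left face. By (\ref{Umom}) with a high moment, $R_U(x)\le CU^{1/d}\le l_j/2$ outside an event of probability $O(h^2)$. The ball then meets no other slab and does not reach the right face. The argument for (\ref{face}) therefore gives $\bar b(x)\ge ch$. There are at least $ch^{2\eta-1}$ such slabs, so $\|\bar b\|_1\ge ch^{1+2\eta}$.

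The linear functionals $w\mapsto n^{s/d}\int w\bar b\,dF$ on $L^\infty(F)$ thus have unbounded norms. By the uniform boundedness principle, their values are unbounded at some fixed $w$. This $w$ is the difference of two functions that are bounded away from zero and infinity, and the values are unbounded at one of them. Rescaling that function to have $F$-integral $1/2$ gives the required treatment odds.
\end{proof}

In part (2), take $Z_0=Z_1=X$ and let the other regression be zero. The example then meets Assumptions 1 and 2 of Luo and Zhu (2017), so the bias statement in their Theorem 3 needs an additional hypothesis. Assumption \ref{a2} supplies one, and it leads to the following characterization.

\begin{cor}\label{main}
Suppose that, for $t=0,1$, Assumption \ref{a2} holds, $g_t$ has a Lipschitz gradient, $\sigma_t$ is bounded away from zero, and $d_t\le3$. For fixed $m$,
\[
E(\hat\mu-\mu)^2=O(1/n)\quad\text{if and only if}\quad\Lambda_0+\Lambda_1<\infty .
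\]
In that case $\sqrt n(\hat\mu-\mu)\to N(0,V_m)$ in distribution, and the limit is $N(0,V_\infty)$ if $m\to\infty$ slowly enough.
\end{cor}

\begin{proof}
Necessity is Theorem \ref{tclt}(1). If $\Lambda_0+\Lambda_1<\infty$, Theorem \ref{tbias} with $k=2$ shows that the bias is $o(n^{-1/2})$ for each fixed $m$. By a diagonal argument, this remains true when $m$ diverges slowly enough. Theorem \ref{tclt}(2) then gives the result.
\end{proof}

For example, let the controls be uniform on the unit ball of $\R^4$, and the treated subjects uniform on the product of the unit ball of $\R^3$ with $(-1,1)$. Let the outcomes depend on the first three coordinates, which serve as $Z_0=Z_1$, and let them satisfy the conditions of the corollary. The two groups have different supports in $\R^4$. Strict overlap fails even after reduction, since $\pi_0(z)$ is of order $(1-|z|)^{1/2}$. Nevertheless $\Lambda_0$ and $\Lambda_1$ are finite, and the corollary applies.

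\section{Discussion}

Luo and Zhu identified four as the largest dimension in which matching keeps the parametric rate. Theorems \ref{tvar} and \ref{tbias} confirm that rate for $d\le4$ under strict overlap and Assumption \ref{a2}. Without strict overlap, the critical dimension is three. Up to that dimension a finite $\Lambda$ suffices, while in dimension four Theorem \ref{tlow}(1) shows that no finite moment of the inverse propensity score does.

Our results take the central subspaces and the metric as known. Theorem \ref{tbias} requires a convex support, so it does not contain the nonconvex cases that Viel, Truquet and Yamane (2025) treat under strict overlap. For $d\le2$, it shows that the bias is negligible but does not give its exact order. Theorem \ref{tgauss} locates the critical dimension for normal covariates, but it determines the logarithm of the variance inflation only up to constants. The exact constant, and the threshold for other smooth distributions, remain to be found.

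\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} {\bf 74}, 235--267.

Chen, S. and Han, F. (2024). Limit theorems of matching estimators with a fixed number of matches. arXiv:2411.05758, revised 2026.

Devroye, L., Gy\"orfi, L., Lugosi, G. and Walk, H. (2017). On the measure of Voronoi cells. \emph{Journal of Applied Probability} {\bf 54}, 394--408.

Devroye, L., Gy\"orfi, L., Lugosi, G. and Walk, H. (2018). A nearest neighbor estimate of the residual variance. \emph{Electronic Journal of Statistics} {\bf 12}, 1752--1778.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Annals of Statistics} {\bf 9}, 586--596.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} {\bf 66}, 315--331.

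Holzmann, H. and Meister, A. (2024). Multivariate root-$n$-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. \emph{Econometrica} {\bf 91}, 2187--2217.

Luo, W. and Zhu, Y. (2017). Matching using sufficient dimension reduction for causal inference. arXiv:1702.00444.

Newman, C. M., Rinott, Y. and Tversky, A. (1983). Nearest neighbors and Voronoi regions in certain point processes. \emph{Advances in Applied Probability} {\bf 15}, 726--751.

Ohta, S. (2007). On the measure contraction property of metric measure spaces. \emph{Commentarii Mathematici Helvetici} {\bf 82}, 805--828.

Radovanovi\'c, M., Nanopoulos, A. and Ivanovi\'c, M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. \emph{Journal of Machine Learning Research} {\bf 11}, 2487--2531.

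Sharpnack, J. (2019). On $L_2$-consistency of nearest neighbor matching. arXiv:1902.02408.

Stone, C. J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics} {\bf 5}, 595--620.

Sturm, K.-T. (2006). On the geometry of metric measure spaces, II. \emph{Acta Mathematica} {\bf 196}, 133--177.

Viel, S. (2026). Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027.

Viel, S., Truquet, L. and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.

Zeger, K. and Gersho, A. (1994). Number of nearest neighbors in a Euclidean code. \emph{IEEE Transactions on Information Theory} {\bf 40}, 1647--1649.

\endgroup
\end{document}
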